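\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}

\title{Tight Lower Bounds for Online Two-agent Single-machine Scheduling with Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the value of restarts when the jobs of two agents arrive over time at a single machine and the objective is $C_{\max}^A+\theta C_{\max}^B$, with $\theta\ge1$. Liu, Zhao and Lu recently attained the competitive ratio $1+\frac{\theta}{1+\theta}$ without restarts for $\theta\le\varphi=\frac{1+\sqrt5}{2}$. We prove that on this range no deterministic algorithm does better, even with unlimited restarts. The range is exact: for $\theta>\varphi$, the optimal deterministic ratio with unlimited restarts is $1+\frac1\theta$. More generally, we determine the optimal deterministic ratio for every $\theta\ge1$ and every bound $N$ on the number of restarts per job. One restart per job helps if and only if $\theta>1+\sqrt2$, and for fixed $N\ge1$ the ratio is $1+(1+o(1))\theta^{-N/(N+2)}$ as $\theta\to\infty$. For any number of agents with weights $w_1\le\dots\le w_k$ and unlimited restarts, we show that the optimal deterministic ratio is $\gamma=\max_i(w_1+\dots+w_i)/w_i$, provided that $\gamma\le\varphi$.
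\end{abstract}

\section{Introduction}

In multi-agent scheduling, several users share a machine, and each of them judges a schedule by its own jobs alone. The subject was initiated by Baker and Smith \cite{BS} and Agnetis et al.\ \cite{AMPP}, and is surveyed in \cite{Book}. The agents' criteria may be handled through constraints, through Pareto optimality, or through a weighted sum.

This paper concerns the \textbf{weighted sum of makespans} in the online setting. For two agents and the objective $C_{\max}^A+\theta C_{\max}^B$, Ding and Sun \cite{DS} showed that no deterministic non-preemptive algorithm has a competitive ratio below $1+\frac{\theta}{1+\theta}$. Liu, Zhao and Lu \cite{LZL} matched this bound for $1\le\theta\le\varphi$, where $\varphi=\frac{1+\sqrt5}{2}$, and left larger weights open. The bound reflects the risk that a short urgent job arrives just after a long job has begun. It is therefore natural to ask how far the ratio drops when the long job can be aborted and later \textbf{restarted} from scratch.

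Restarts are known to help in several classical problems. For the maximum delivery time on one machine, they reduce the ratio from $\varphi$ to $3/2$ \cite{AHV}. For the total completion time, they reduce it from $2$ \cite{HV} to at most $3/2$ \cite{SL}, and recently to below $1.4568$ \cite{Am}. Huang et al.\ \cite{HKTWZ} used them to improve on LPT for the makespan on identical machines. Fu et al.\ \cite{FTYH} studied limited restarts on a batch machine, where each job may be restarted only once. We know of no earlier bounds for competing makespan agents with restarts.

\medskip
\noindent\textbf{Our contribution.}
All results concern deterministic algorithms. We prove a lower bound for every weight $\theta\ge1$ and every number $N$ of permitted restarts per job (Theorem~\ref{th:lower}), and we show that it is \textbf{always tight} (Theorem~\ref{th:main}). With unlimited restarts, the optimal ratio is
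\[
1+\min\Bigl\{\frac{\theta}{1+\theta},\ \frac1\theta\Bigr\}.
\]
Thus the interval $[1,\varphi]$, which enters \cite{LZL} as a condition needed by the analysis, is exactly the set of weights for which restarts are useless. With finitely many restarts $N\ge1$, this interval grows to $[1,\theta_N]$, where $\theta_1=1+\sqrt2$ and $\theta_N$ decreases to $\varphi$. Beyond $\theta_N$, the optimal ratio is determined by an explicit recurrence. For example, at $\theta=10$ it is about $1.91$, $1.43$ and $1.30$ for $N=0,1,2$, and it is $1.1$ for $N=\infty$.

Tightness for $\theta\le\varphi$ follows from the theorem of \cite{LZL}, the only external result that we use. For $\theta>\varphi$ we supply the matching algorithms. We also extend the lower bounds in two ways. For fixed $N\ge1$ and $\theta\to\infty$, the ratio remains $1+(1+o(1))\theta^{-N/(N+2)}$ even if interrupted jobs keep their progress (Theorem~\ref{th:resume}). For any number of agents and unlimited restarts, giving strict priority to heavier agents is optimal whenever its guarantee $\gamma$ is at most $\varphi$ (Theorem~\ref{th:many}).

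Section~2 describes the model and the notation. Section~3 proves the lower bound. Section~4 presents the algorithms, and Section~5 analyzes them. Section~6 contains the two extensions, and Section~7 lists open questions.

\section{Problem formulation and definitions}

\subsection{Problem formulation}

An instance consists of finitely many \textbf{A-jobs} and \textbf{B-jobs}, to be processed on one machine. Job $J_j$ has a processing time $p_j>0$ and a release date $r_j\ge0$. An online algorithm learns of the job, its owner and its processing time at time $r_j$. The makespan $C_{\max}^X$ of agent $X$ is the largest completion time of its jobs, and is $0$ if it has none.

A \textbf{run} is an interval in which one job is processed without interruption. A run of $J_j$ that lasts for $p_j$ time units completes the job. A run may also be \textbf{aborted}, in which case its work is lost. A job is \emph{available} if it is released, unfinished and not running.

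It is convenient to divide the objective by $1+\theta$. We write
\[
a=\frac1{1+\theta},\qquad b=\frac{\theta}{1+\theta},\qquad Z=aC_{\max}^A+bC_{\max}^B .
\]
Let $\sigma$ be the online schedule and $\pi$ an optimal offline schedule, which we may take to have no aborted runs. An algorithm is $\rho$-competitive if $Z(\sigma)\le\rho Z(\pi)$ on every instance. For $N\in\{0,1,2,\dots\}\cup\{\infty\}$, let $\rho_N(\theta)$ be the infimum of the competitive ratios of deterministic algorithms that abort each job at most $N$ times.

Note that $a+b=1$, $a\le b$ and $1/b=1+1/\theta$. Moreover,
\begin{equation}\label{eq:golden}
\theta\ge\varphi\iff b\ge1/\theta\iff b^2\ge a\iff(1+b)b\ge1 .
\end{equation}

\subsection{Definitions and Notations}

The following notations are used throughout. The last two items depend on a parameter $c>0$, which corresponds to the target ratio $1+c$.
\begin{itemize}
\item $P(S)$: the sum of the processing times of the jobs in $S$.
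\item $\Omega(t)=\min\{t+a,\ a+b\max\{1,t\}\}$. This equals $t+a$ on $[0,b]$, $1$ on $[b,1]$, and $a+bt$ on $[1,\infty)$.
\item $F_1(t)=c+(1+c+c\theta)t$, \ $F_2(t)=c+c\theta t$, \ and $G(t)=\min\{F_1(t),\,F_2(\max\{1,t\})\}$.
\item $\tau_0=c$ and $\tau_{i+1}=G(\tau_i)$ for $i\ge0$.
\end{itemize}
Direct substitution gives
\begin{align}
bt+a(F_1(t)+1)&=(1+c)(t+a),\label{eq:F1}\\
bt+a(F_2(t)+1)&=(1+c)(a+bt),\label{eq:F2}\\
(1+c)(a+bt)-(t+1)&=a\bigl[(c\theta-1)t-(\theta-c)\bigr].\label{eq:safe}
\end{align}
The function $G$ is continuous and nondecreasing in $t$ and in $c$. Since $G(t)\ge c+c\theta t$, we have $\tau_{i+1}\ge\tau_i+c$ whenever $c\ge1/\theta$.

For finite $N$, let $c_N$ be the solution $c\in[1/\theta,1]$ of
\begin{equation}\label{eq:cN}
(c\theta-1)\,\tau_N=\theta-c .
\end{equation}
On this interval the left side is continuous and nondecreasing. It is $0$ at $c=1/\theta$ and at least $\theta-1$ at $c=1$. Hence $c_N$ exists and is unique, and $c_N>1/\theta$ if $\theta>1$. We put $c_\infty=1/\theta$.

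Informally, $\tau_i$ is the latest time to which a unit A-job can be postponed after $i$ aborted runs. Equation \eqref{eq:cN} says that by time $\tau_N$ the algorithm can afford to let this job block the machine.

\section{A lower bound}\label{sec:lower}

Our instances contain a single A-job $J$, of length $1$ and released at time $0$, together with short B-jobs called \textbf{probes}. The $n$th probe has length $\eps2^{-n}$. Releasing short jobs just after a long job starts is a standard device \cite{HV}. Here it is applied to each new run of $J$. All probes belong to one agent, so that only the last of them enters the objective.

\begin{observation}\label{ob:opt}
If all probes are released by time $t+\eps$, then $Z(\pi)\le\Omega(t)+2\eps$. Consequently, if an algorithm is $\rho'$-competitive with $\rho'<\rho$, and $\eps$ is small enough, then $Z(\sigma)<\rho\,\Omega(t)$ for every $t\ge0$ and every such instance.
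\end{observation}

Indeed, an offline schedule can start the probes at $t+\eps$ and then process $J$. Alternatively, it can process $J$ first and start the probes at $\max\{1,t\}+\eps$. The choice of $\eps$ is independent of $t$ because $\Omega(t)\ge a$. We always take $1/\eps$ to be an integer greater than $1$.

\begin{observation}\label{ob:block}
We have $t+1\ge(1+b)\Omega(t)$ for $0\le t\le1$, and $t+1\ge\Omega(t)/b$ for $t\ge1$.
\end{observation}

For $t\le b$, this holds because $(1+b)(t+a)=t+1+b(t-b)$. For $b\le t\le1$ we have $\Omega(t)=1$, and for $t\ge1$ we use $a\le b$.

\begin{lemma}\label{le:unlimited}
For every $\theta\ge1$, we have $\rho_\infty(\theta)\ge\min\{1+b,\,1/b\}$.
\end{lemma}

\begin{proof}
Suppose that an algorithm is $\rho'$-competitive with $\rho'<\rho=\min\{1+b,1/b\}$. Fix $\eps$ as in Observation~\ref{ob:opt}, and let $H$ be a large integer. At each of the times $\eps,2\eps,\dots,H$, release a probe if $J$ is unfinished and all earlier probes are finished. Let $t$ be the start time of the run that completes $J$.

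\textbf{Case 1:} $t<H$. At the first multiple of $\eps$ after $t$, a probe is released or an earlier one is still waiting. This probe cannot be processed before $t+1$, and no further probe is released. By Observation~\ref{ob:block}, $Z(\sigma)\ge t+1\ge\rho\,\Omega(t)$. This contradicts Observation~\ref{ob:opt}.

\textbf{Case 2:} $t\ge H$. Both agents have an unfinished job at time $H$. Hence $H\le Z(\sigma)\le\rho'(a+bH+2\eps)$. Since $\rho'b<1$, this is false for large $H$.
\end{proof}

\begin{lemma}\label{le:limited}
If $\theta>\varphi$ and $N$ is finite, then $\rho_N(\theta)\ge1+\min\{b,c_N\}$.
\end{lemma}

\begin{proof}
Put $c=\min\{b,c_N\}>1/\theta$ and $\rho=1+c$. Suppose that an algorithm with at most $N$ restarts per job has a ratio below $\rho$, and fix $\eps$ as in Observation~\ref{ob:opt}. Since $c\le c_N$, we have $(c\theta-1)\tau_N\le\theta-c$. Using \eqref{eq:safe} for $t\ge1$ and Observation~\ref{ob:block} for $t\le1$, we obtain
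\begin{equation}\label{eq:unsafe}
t+1\ge\rho\,\Omega(t)\qquad\text{for all }0\le t\le\tau_N .
\end{equation}

For $i=0,\dots,N+1$, we construct an instance on which the $(i+1)$st run of $J$ starts at a time $t_i\le\tau_i$, and all probes are released by $t_i$. For $i=N+1$ this contradicts the bound on the number of restarts.

For $i=0$, take $J$ alone. Then $a(t_0+1)\le Z(\sigma)<\rho\,\Omega(0)=\rho a$, so $t_0<c=\tau_0$.

Now let $i\le N$. Add a probe at a time in $(t_i,t_i+\eps)$ at which the $(i+1)$st run is still in progress. If the algorithm completes this run, then $Z(\sigma)\ge t_i+1$, which is impossible by \eqref{eq:unsafe} and Observation~\ref{ob:opt}. So it aborts the run at some time $z$, and starts the next run at some time $t'\ge z$. We have
\begin{equation}\label{eq:step}
bz+a(t'+1)\le Z(\sigma)<\rho\,\Omega(t_i).
\end{equation}
Since $z\ge t_i$ and $\Omega(t_i)\le t_i+a$, identity \eqref{eq:F1} gives $t'<F_1(t_i)$. We distinguish three cases.

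\textbf{Case 1:} $z\ge1$. Then $z\ge\max\{1,t_i\}$, so \eqref{eq:step} and \eqref{eq:F2} give $t'<F_2(\max\{1,t_i\})$. Put $t_{i+1}=t'$.

\textbf{Case 2:} $z<1$ and $t'\le F_2(1)$. Again put $t_{i+1}=t'$.

\textbf{Case 3:} $z<1$ and $t'>F_2(1)$. Note that $F_2(1)>1$. Add a further probe at time $1$. The schedule before time $1$ is unchanged, so the next run of $J$ now starts at some time $t_{i+1}\ge1$. By Observation~\ref{ob:opt}, $b+a(t_{i+1}+1)<\rho\,\Omega(1)$. Hence \eqref{eq:F2} gives $t_{i+1}<F_2(1)<t'<F_1(t_i)$.

In each case all probes are released by $t_{i+1}$, and $t_{i+1}\le G(t_i)\le\tau_{i+1}$. This completes the induction.
\end{proof}

If $\theta\le\varphi$, then $b\le1/\theta\le c_N$, and Lemma~\ref{le:unlimited} gives the bound $1+b$ for every $N$. The two lemmas thus yield the following theorem.

\begin{theorem}\label{th:lower}
For every $\theta\ge1$ and every $N\in\{0,1,\dots\}\cup\{\infty\}$, we have $\rho_N(\theta)\ge1+\min\{b,c_N\}$.
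\end{theorem}

\section{Online algorithms}

We use three algorithms, with ratios $1+c_\infty$, $1+c_N$ and $1+b$, respectively. An algorithm \emph{waits} if it leaves the machine idle although a job is available. While it waits, it re-examines its rules continuously.

The first algorithm is the obvious priority rule. We state it for agents $1,\dots,k$ with weights $0<w_1\le\dots\le w_k$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm PR (Priority with Restarts).}
Always run a job of the highest-indexed agent that has a released unfinished job. Abort a run only when a job of a higher-indexed agent is released.
\smallskip\hrule\medskip

The second algorithm spaces the runs of a job according to the sequence $\tau_i$. Delays proportional to the processing time are familiar from \cite{HV,LZL}; here the factor grows with each restart. Order the A-jobs by nondecreasing processing time, breaking ties in a fixed order. Let $n_j$ be the number of aborted runs of $J_j$ so far. Let $P_j^-(t)$ be the total processing time of the A-jobs that are available at time $t$ and precede $J_j$.

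\medskip\hrule\smallskip
\noindent\textbf{Algorithm DR (Delayed Restarts)}, for finite $N$ and $c=c_N$.
\begin{enumerate}[nosep]
\item If a B-job is released during a run of an A-job $J_j$ with $n_j<N$, abort the run.
\item If the machine is free and a B-job is available, start it.
\item If the machine is free and only A-jobs are available, test whether $t+P_j^-(t)\ge\tau_{n_j}p_j$ for every available $J_j$. If so, start the first available job in the order. Otherwise wait.
\end{enumerate}
\smallskip\hrule\medskip

Under DR, each job is aborted at most $N$ times, and each run of an A-job $J_j$ starts no earlier than $\tau_{n_j}p_j$.

The third algorithm is needed when $\theta>\varphi$ but $N$ is too small to be of use. It never aborts a run. Like Procedure~A of \cite{LZL}, it chooses between a shortest and a longest A-job, but it adds a waiting rule of the kind called for in that paper. It maintains the following quantities.
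\begin{itemize}
\item $I$: the total time spent waiting so far.
\item $D$ and $R$: the total processing times of the completed A-jobs and of the released unfinished A-jobs, respectively.
\item $J_l$: a longest A-job released so far. It is replaced only by a strictly longer job, and it is called \textbf{covered} if $I\le b(D+R-p_l)$.
\item $J_s$: a shortest available A-job other than $J_l$, if there is one.
\item $\Delta=b^2p_l+abR-I-b^2D$.
\end{itemize}

\hrule\smallskip
\noindent\textbf{Algorithm NR (No Restarts)}, for $\theta\ge\varphi$. When the machine is free and a job is available, apply the first step whose condition holds.
\begin{enumerate}[nosep]
\item If a B-job is available, start it.
\item If $J_l$ has been completed, start any available job.
\item If $J_s$ exists, and either $J_l$ is covered or $\Delta\ge bp_s$: start $J_s$ if $I+D\ge bp_s$, and wait if not.
\item In all other cases: start $J_l$ if $\Delta\le0$, and wait if not.
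\end{enumerate}
\smallskip\hrule

\section{Competitive Analysis}

\subsection{Algorithms with restarts}

For $k$ agents the objective is $Z=\sum_iw_iC_{\max}^i$. Put $W_0=0$, $W_i=w_1+\dots+w_i$ and $\gamma=\max_iW_i/w_i$. For two agents with weights $1$ and $\theta$, we have $\gamma=1+1/\theta$.

\begin{lemma}\label{le:PR}
Algorithm PR is $\gamma$-competitive.
\end{lemma}

\begin{proof}
Let $M_j=\max_{i\ge j}C_{\max}^i(\sigma)$ and $M_{k+1}=0$. From time $M_{j+1}$ on, agent $j$ has top priority and suffers no aborts. If its last contiguous sequence of runs begins after $M_{j+1}$, then no job of that sequence is released before the sequence begins, so $C_{\max}^j(\sigma)\le C_{\max}^j(\pi)$. Otherwise $C_{\max}^j(\sigma)$ exceeds $M_{j+1}$ by at most the total processing time of agent $j$. In both cases $M_j\le M_{j+1}+C_{\max}^j(\pi)$. Therefore
\[
Z(\sigma)\le\sum_jw_j\sum_{i\ge j}C_{\max}^i(\pi)=\sum_iW_i\,C_{\max}^i(\pi)\le\gamma Z(\pi).\qedhere
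\]
\end{proof}

For Algorithms DR and NR, we abbreviate
\[
C^A=C_{\max}^A(\sigma),\qquad C^B=C_{\max}^B(\sigma),\qquad x=C_{\max}^A(\pi),\qquad y=C_{\max}^B(\pi).
\]
Let $\mathcal B$ be the last maximal contiguous sequence of B-jobs in $\sigma$. We call $\mathcal B$ \textbf{delayed} if one of its jobs is released before the sequence begins. Neither algorithm idles or starts an A-job while a B-job is available. This gives the following observation.

\begin{observation}\label{ob:B}
If $\mathcal B$ is not delayed (in particular, if it is empty), then $C^B\le y$. If $\mathcal B$ is delayed, then it immediately follows a completed run of an A-job $J_j$. If this run starts at time $t$, then all jobs of $\mathcal B$ are released after $t$, and
\[
C^B=t+p_j+P(\mathcal B),\qquad y\ge t+P(\mathcal B).
\]
\end{observation}

\begin{lemma}\label{le:DR}
For $\theta>1$ and finite $N$, Algorithm DR is $(1+c_N)$-competitive.
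\end{lemma}

\begin{proof}
Write $c=c_N$ and $\rho=1+c$, so that $\rho b>1$. If $\mathcal B$ is delayed, let $q$ be the processing time of the A-job preceding it. That job had already been aborted $N$ times, so its last run started no earlier than $\tau_Nq$. If $\mathcal B$ is not delayed, let $q=0$. In both cases $C^B\le y+q$ and $y\ge\tau_Nq$. By \eqref{eq:safe} and \eqref{eq:cN},
\begin{equation}\label{eq:DR1}
C^B\le y+q\le\rho(aq+by).
\end{equation}
Since $c\le1$, we also have $c\tau_N=(c\theta-c^2)/(c\theta-1)\ge1$. Thus $q\le cy$, and
\begin{equation}\label{eq:DR2}
C^B\le\rho y .
\end{equation}

Suppose first that $C^A\le C^B$, or that the machine is never idle between $C^B$ and $C^A$. No run is aborted after $C^B$, and at most $x-q$ units of A-work remain at that time. By \eqref{eq:DR1}, $Z(\sigma)\le C^B+a(x-q)\le\rho(ax+by)$.

Otherwise, let $T>C^B$ be the end of the last idle interval before $C^A$. If no job is available just before $T$, then $C^A\le x$, and \eqref{eq:DR2} finishes the proof. So assume that the algorithm is waiting just before $T$. Then some available job $J_j$ satisfies
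\begin{equation}\label{eq:DR3}
T+P_j^-\le\tau_np_j,
\end{equation}
where $n=n_j$ and $P_j^-$ are the values just before $T$. Let $S$ consist of $J_j$, the jobs available just before $T$ that follow $J_j$ in the order, and the jobs released at or after $T$. Then
\begin{equation}\label{eq:DR4}
C^A=T+P_j^-+P(S)\le\tau_np_j+P(S).
\end{equation}
If $n=0$, this gives $C^A\le\rho x$, and we conclude by \eqref{eq:DR2}.

Let $n\ge1$, and let $z$ be the time of the last abort of $J_j$. A B-job is released at $z$, so $C^B\ge z\ge\tau_{n-1}p_j$. We claim that no A-job is started in $[z,T)$. If one were started at time $t$, then $t+P_j^-(t)\ge\tau_np_j$. Each job counted in $P_j^-(t)$ is either completed within $[t,T]$ or counted in $P_j^-$. As $[t,T]$ also contains idle time, we would get $T+P_j^->t+P_j^-(t)$, contrary to \eqref{eq:DR3}.

The sequence $\mathcal B$ begins in $[z,T)$, so by the claim it is not delayed. Hence
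\[
\tau_{n-1}p_j\le C^B\le y .
\]
We distinguish two cases, corresponding to the two terms in the definition of $G$.

\textbf{Case 1:} $y\ge p_j$. Then $\tau_n\le G(y/p_j)\le F_2(y/p_j)$. By \eqref{eq:DR4}, $C^A\le c\theta y+cp_j+P(S)\le c\theta y+\rho x$. Therefore $Z(\sigma)\le by+cby+\rho ax=\rho Z(\pi)$.

\textbf{Case 2:} $y<p_j$. In $\pi$, a job of length at least $p_j$ cannot precede the last B-job, so it starts at or after $y\ge C^B$. All other jobs of $S$ are released after $C^B$. Thus $x\ge C^B+P(S)$. Moreover, $\tau_np_j\le p_jF_1(C^B/p_j)=cp_j+(1+c/a)C^B$. By \eqref{eq:DR4},
\[
Z(\sigma)\le bC^B+(a+c)C^B+\rho aP(S)=\rho\bigl(C^B+aP(S)\bigr)\le\rho(by+ax).\qedhere
\]
\end{proof}

\subsection{The algorithm without restarts}

In this subsection $\theta\ge\varphi$ and $\rho=1+b$. We use $\rho a=1-b^2$, as well as the inequalities $\rho b\ge1$ and $a\le b^2$ from \eqref{eq:golden}. An \emph{empty interval} is an idle interval in which no job is available.

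\begin{lemma}\label{le:inv}
Algorithm NR has the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item While it waits, $I+b^2D\le bR$. Hence $I\le b(D+R)$ at all times, and a job is covered at the moment it becomes $J_l$.
\item A covered $J_l$ stays covered, unless the algorithm waits with $J_l$ as the only available job.
\item As long as $J_l$ is available, it is covered or $\Delta\ge0$.
\item When an A-job $J_j$ is started, $I+D\ge bp_j$. If it is started in Step~3, then also $I\le b(D+R-p_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A wait in Step~3 has $I+D\le bp_s\le bR$. A wait in Step~4 has $I+b^2D\le b^2p_l+abR\le bR$. So $I$ never exceeds $b$ times the A-work released earlier.

(ii) Coverage can be lost only by waiting. If $J_l$ is covered and $J_s$ exists, the algorithm waits only while $I<bp_s\le b(D+R-p_l)$.

(iii) A wait in Step~3 leaves $J_l$ covered, and a wait in Step~4 leaves $\Delta\ge0$. An arrival does not decrease $\Delta$. Processing $J_s$ decreases $\Delta$ by $(ab+b^2)p_s=bp_s$, and if $J_l$ is not covered, this is done only when $\Delta\ge bp_s$.

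(iv) In Step~2 we have $D\ge p_l\ge p_j$. In Step~3 the first inequality is part of the rule. In Step~4 we have $I+b^2D\ge b^2p_l+abR\ge bp_l$. The second inequality is immediate if $J_l$ is covered. Otherwise $\Delta\ge bp_s$, which gives $I\le b^2p_l+abR-bp_s\le b(R-p_s)$.
\end{proof}

\begin{lemma}\label{le:NR}
For $\theta\ge\varphi$, Algorithm NR is $(1+b)$-competitive.
\end{lemma}

\begin{proof}
Let $T_0$ be the end of the last empty interval before $C^A$, or $0$ if there is none. Let $P_0$ be the A-work released at or after $T_0$, so that $x\ge T_0+P_0$. The total waiting time is at most $bx$ by Lemma~\ref{le:inv}(i), and the total B-work is at most $y$. Hence $C^A\le\rho x+y$. If $\mathcal B$ is not delayed, it follows that $Z(\sigma)\le\rho ax+y\le\rho Z(\pi)$.

Assume now that $\mathcal B$ is delayed by a job $J_j$ started at time $t$. Write $p=p_j$ and $V=P(\mathcal B)$. Unless stated otherwise, $I$, $D$, $R$ and $J_l$ refer to time $t$. Let $Q=t-I-D$ be the time before $t$ that is spent on B-jobs or in empty intervals. By Lemma~\ref{le:inv}(iv), $t\ge Q+bp$.

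\medskip
\textbf{Case 1:} $C^A>C^B$, and the machine is idle at some time between $C^B$ and $C^A$. We claim that
\begin{equation}\label{eq:NR1}
C^A\le\rho x+Q+V-\rho bp .
\end{equation}
If $T_0>C^B$, then $T_0\ge t+p\ge\rho p$. The waiting time after $T_0$ is at most $bP_0$ by Lemma~\ref{le:inv}(i). So $C^A\le T_0+\rho P_0\le\rho x-bT_0$, and \eqref{eq:NR1} holds. Otherwise there is no empty interval between $t$ and $C^A$, and the last wait occurs after $C^B$. The A-work $D'$ completed before that wait is at least $p$. By Lemma~\ref{le:inv}(i), the total waiting time is at most $b(x-D')-b^2D'\le bx-\rho bp$. Adding the A-work and $Q+V$ gives \eqref{eq:NR1}.

Combining \eqref{eq:NR1} with Observation~\ref{ob:B} and $b-\rho ab=b^3$, we obtain
\begin{align*}
Z(\sigma)&\le\rho ax+b(t+V)+a(Q+V)+b^3p\\
&\le\rho ax+b(t+V)+b^2(Q+bp+V)\le\rho ax+\rho b(t+V)\le\rho Z(\pi).
\end{align*}

\textbf{Case 2:} Case 1 does not apply. Let $P'$ be the A-work released after $t$. Then $C^A\le t+R+V+P'$, and so $Z(\sigma)\le t+bp+aR+V+aP'$. Put $x'=x-P'$ and $y'=y-V$. Since $\rho b\ge1$, it suffices to prove that
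\[
E:=\rho(ax'+by')-(t+bp+aR)\ge0 .
\]
Define $K=b(D+R-p)-I$ and $\Delta_j=b^2p+abR-I-b^2D$. From $x'\ge D+R$ and $y'\ge t\ge I+D$, we get
\begin{equation}\label{eq:NR2}
E\ge(\rho b-1)I+bD+abR-bp=\rho aK-b\Delta_j .
\end{equation}
If $J_j$ is started in Step~2, then $D\ge p$, and $E\ge0$ follows. Otherwise, Lemma~\ref{le:inv}(iii) and (iv) show that $K\ge0$ or $\Delta_j\ge0$. Let $U$ be the set of jobs of length at least $p$ that are available at time $t$, including $J_j$. We consider three subcases.

\textbf{Case 2.1:} In $\pi$, some job of $U$ precedes the last B-job. Let $T_1$ be the end of the last empty interval before $t$, or $0$ if there is none. This job, and all B-jobs that $\sigma$ processes after $T_1$, are released at or after $T_1$. Hence $y\ge Q+V+p$. Together with $x'\ge D+R$ and $\rho b\ge1$, this gives $E\ge\Delta_j$. If $\Delta_j<0$, then $K\ge0$, and \eqref{eq:NR2} gives $E\ge0$.

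\textbf{Case 2.2:} In $\pi$, all jobs of $U$ follow the last B-job, and $U$ contains all jobs available at $t$. Then $x'\ge t+R$, and so $E\ge b(t+aR-p)\ge b(bp+ap-p)=0$.

\textbf{Case 2.3:} In $\pi$, all jobs of $U$ follow the last B-job, and a job shorter than $J_j$ is available at $t$. Then $J_j=J_l$ is started in Step~4 and is not covered. By Lemma~\ref{le:inv}(iii), $\Delta_j=0$.

By Lemma~\ref{le:inv}(i) and (ii), the algorithm has waited with $J_l$ as the only available job. Let $T\le t$ be the end of the last such wait. Again by (ii), $J_l$ is not covered at any time in $[T,t]$. Let $L$ be the waiting time in $[T,t]$. We claim that
\begin{equation}\label{eq:NR3}
L\le b(D+R-p).
\end{equation}
To see this, regard $\Delta-b(D+R-p)$ as a function of time on $[T,t]$. It never increases, and it decreases at unit rate during a wait. Every wait in $[T,t]$ is in Step~4, with $J_s$ available and $\Delta<bp_s$. So the function is already negative when the first such wait begins. Since $\Delta=0$ at time $t$, inequality \eqref{eq:NR3} follows.

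All jobs other than $J_l$ that $\sigma$ processes after $T$ are released at or after $T$. In $\pi$, job $J_l$ starts at or after $y\ge T$, and all jobs are completed by time $x$. Therefore $x'\ge t+R-L$. Using $t\ge I+D$, $I=b^2p+abR-b^2D$ and \eqref{eq:NR3}, we conclude that
\[
E\ge bt+abR-bp-\rho aL\ge\rho a\bigl(b(D+R-p)-L\bigr)\ge0 .\qedhere
\]
\end{proof}

\subsection{The optimal ratio}

Theorem~1 of \cite{LZL} states that, for $1\le\theta\le\varphi$, a deterministic non-preemptive algorithm has competitive ratio $1+\frac{\theta}{1+\theta}$. For $\theta>\varphi$, we use PR if $N=\infty$, and the better of DR and NR if $N$ is finite. By Theorem~\ref{th:lower} and Lemmas~\ref{le:PR}, \ref{le:DR} and~\ref{le:NR}, we arrive at our main result.

\begin{theorem}\label{th:main}
For every $\theta\ge1$ and every $N\in\{0,1,\dots\}\cup\{\infty\}$, the optimal deterministic competitive ratio with at most $N$ restarts per job is
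\[
\rho_N(\theta)=1+\min\Bigl\{\frac{\theta}{1+\theta},\ c_N\Bigr\}.
\]
In particular, $\rho_\infty(\theta)<1+\frac{\theta}{1+\theta}$ if and only if $\theta>\varphi$.
\end{theorem}

\begin{corollary}\label{co:shape}
Let $N\ge1$ be finite.
\begin{enumerate}[label=(\roman*),nosep]
\item There is a threshold $\theta_N$ such that $\rho_N(\theta)<1+\frac{\theta}{1+\theta}$ if and only if $\theta>\theta_N$. We have $\theta_1=1+\sqrt2$, and $\theta_N$ decreases strictly to $\varphi$.
\item For fixed $N$ and $\theta\to\infty$, we have $\rho_N(\theta)=1+(1+o(1))\theta^{-N/(N+2)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $\theta>\varphi$ and take $c=b$. Then $\tau_1=\theta$, and $\tau_{i+1}=b(1+\theta\tau_i)$ for $i\ge1$. By \eqref{eq:cN}, the inequality $c_N<b$ is equivalent to
\[
\bigl(1-\theta^{-1}-\theta^{-2}\bigr)\tau_N>1 .
\]
The left side increases continuously from $0$ to $\infty$ as $\theta$ runs through $(\varphi,\infty)$. For fixed $\theta>\varphi$, it increases strictly and without bound in $N$. For $N=1$ the inequality reads $\theta^2-2\theta-1>0$.

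(ii) By induction, $c(c\theta)^N\le\tau_N\le c(2+c+c\theta)^N$. Take $c=\kappa\theta^{-N/(N+2)}$ with $\kappa>0$ fixed. Then the left side of \eqref{eq:cN}, divided by the right side, tends to $\kappa^{N+2}$. Hence $c_N\theta^{N/(N+2)}\to1$.
\end{proof}

\section{Extensions of the lower bound}

\subsection{Resumed jobs}

One might attribute the rate in Corollary~\ref{co:shape}(ii) to the work lost in aborted runs. The next theorem shows that it is caused by the limit on the number of interruptions. The benchmark $\pi$ is still an optimal non-preemptive schedule.

\begin{theorem}\label{th:resume}
Fix a finite $N\ge1$. Suppose that each job may be interrupted at most $N$ times and keeps its progress. Then the optimal deterministic competitive ratio is $1+(1+o(1))\theta^{-N/(N+2)}$ as $\theta\to\infty$.
\end{theorem}

\begin{proof}
For the upper bound, follow the schedule of DR, and stay idle whenever it runs a job that is already finished.

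For the lower bound, fix $\kappa\in(0,1)$, put $c=\kappa\theta^{-N/(N+2)}$, and suppose that an algorithm has a ratio below $1+c$. Release $J$ at time $0$. During each run of $J$, release one probe within $\eps$ of the start of the run. Let the runs have start times $t_0,\dots,t_n$ and lengths $\delta_0,\dots,\delta_n$, where $n\le N$, and put $t_{n+1}=t_n+\delta_n$. As in Lemma~\ref{le:limited}, $t_0<c$.

Consider the instance that ends with the probe of run $i$. Its schedule agrees with that of the full instance up to $t_{i+1}$. At most $t_i+\delta_i$ units of $J$ are processed by then. Hence its makespans satisfy $C_{\max}^B\ge t_i+\delta_i$ and $C_{\max}^A\ge t_{i+1}+1-t_i-\delta_i$. Observation~\ref{ob:opt} and \eqref{eq:F1} yield
\[
t_{i+1}+(\theta-1)\delta_i<F_1(t_i)+t_i .
\]
Put $\mu=3+c+c\theta$. By induction, $t_i\le c\mu^i$ and $(\theta-1)\delta_i\le c\mu^{i+1}$. Since $\sum_i\delta_i=1$, we get $\theta-1\le c(\mu+\dots+\mu^{N+1})$. The right side equals $(\kappa^{N+2}+o(1))\theta$, which is a contradiction for large $\theta$.
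\end{proof}

\subsection{Any number of agents}

We return to the objective $\sum_iw_iC_{\max}^i$, with $\gamma=\max_iW_i/w_i$. To match Lemma~\ref{le:PR}, the probes of one agent must keep all lighter agents from finishing. We first force the algorithm past time $1$ using only one of these agents, and then release jobs for the others.

\begin{theorem}\label{th:many}
Let $k\ge2$ and $0<w_1\le\dots\le w_k$, and suppose that $\gamma\le\varphi$. With unlimited restarts, the optimal deterministic competitive ratio is $\gamma$.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:PR}, only the lower bound remains. Suppose that an algorithm is $\rho'$-competitive with $\rho'<\gamma$. Choose $i\ge2$ with $W_i/w_i=\gamma$, and scale the weights so that $W_i=1$. Agents above $i$ receive no jobs. In this proof, put
\[
b=w_i=1/\gamma,\qquad a=W_{i-1}=1-b,\qquad u=w_{i-1},\qquad v=W_{i-2},\qquad g=\sum_{j\le i-2}W_j .
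\]
Let $\beta=1/\varphi$ and $\lambda=2/\sqrt5$. Since $W_{j-1}\le aW_j$ for all $j$, we have
\begin{equation}\label{eq:weights}
b\ge\beta,\qquad a\le\beta^2,\qquad u\ge ab,\qquad v\le a^2\le\beta^4,\qquad g\le a^2/b\le\beta^3 .
\end{equation}
We shall use the identities $\beta+\beta^2=1$, $\lambda(1-\beta^4)=2\beta^2$ and $\lambda(\beta+\frac12)=1$.

\medskip
\emph{The instance.} Agent $i-1$ receives the unit job $J$ at time $0$. Jobs other than probes are called long. Agent $i$ receives a probe at each of the times $\eps,2\eps,\dots,H$ at which no long job is finished and all earlier probes are finished.

As long as only these two agents are present, Section~\ref{sec:lower} applies with the normalized weight $b/(b+u)\ge\beta$ in place of $b$. Since $1+\beta\ge\gamma$, the argument of Case~1 of Lemma~\ref{le:unlimited} shows that every run of $J$ begun before time $1$ is aborted. Let $r$ be the first time, not earlier than $1$, by which all these runs have been aborted.

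If $r>1$, then a probe waits throughout $[1,r]$, and no probe is released in $(1,r]$. Applying Observation~\ref{ob:opt} to the jobs released by time $1$, we get $br+u(r+1)<\gamma(b+u)$. Thus, whether or not $r>1$,
\begin{equation}\label{eq:r}
r-1\le\frac ab-\frac a{1+a}=\frac{2a^2}{1-a^2}\le\lambda\beta^2 .
\end{equation}
At time $r+\eps$, each of the agents $1,\dots,i-2$ receives one job of length $\lambda$.

Let $t\ge r$ be the start time of the first run that completes a long job. If $t\ge H$, then $Z(\sigma)\ge H$, while $Z(\pi)\le bH+O(1)$. This is impossible for large $H$, since $\rho'b<1$. So $t<H$. As in Lemma~\ref{le:unlimited}, all probes are released by $t+\eps$, and one of them waits until the end of this run.

\medskip
\emph{The online cost.} All completed runs of long jobs start at or after $t$. Measure their completion times from $t$. Each long job contributes its length times its weight. In addition, each pair contributes the length of the earlier job times the weight of the later one. By \eqref{eq:weights}, $\lambda u\ge\lambda ab\ge a^2\ge v$. So the order $i-1,i-2,\dots,1$ minimizes the contribution of every pair, and its total is $a+\lambda g$.

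If $J$ is completed first, agent $i$ contributes at least $b(t+1)$. If another long job is completed first, agent $i$ contributes at least $b(t+\lambda)$, and the pair formed by that job and $J$ costs at least $\lambda u-v$ more than its minimum. Now
\[
b\lambda+\lambda u-v=\lambda(1-v)-v\ge2\beta^2-\beta^4=\beta .
\]
In both cases, therefore,
\begin{equation}\label{eq:on}
Z(\sigma)\ge t+a+\lambda g+\beta .
\end{equation}

\emph{The offline cost.} Pretend first that the jobs of length $\lambda$ are released at $r$, and that the probes have length zero and are released at $t$. Restoring the true data delays each job by at most $2\eps$. Process $J$ in $[0,1]$, the other long jobs from time $r$ in the order $i-2,\dots,1$, and the probes at time $t$. The cost is $bt+a+v(r-1)+\lambda g$.

It may happen that $t$ lies inside a job of length $\lambda$, say $\xi$ time units after its start. Then we either postpone that job and its successors by $\xi$, or postpone the probes by $\lambda-\xi$. The extra cost is at most
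\[
\min\{v\xi,\ b(\lambda-\xi)\}\le\frac{\lambda}{v^{-1}+b^{-1}}\le\frac{\lambda}{a^{-2}+(1-a)^{-1}}\le\frac{\lambda\beta^3}{2}.
\]
The last step holds because $a^{-2}+(1-a)^{-1}$ decreases on $(0,\beta^2]$ to the value $\varphi^4+\varphi=2\varphi^3$. Hence
\begin{equation}\label{eq:off}
Z(\pi)\le bt+a+v(r-1)+\lambda g+\tfrac12\lambda\beta^3+2\eps .
\end{equation}

Combining \eqref{eq:weights}--\eqref{eq:off}, we obtain
\begin{align*}
bZ(\sigma)-Z(\pi)+2\eps&\ge b\beta-a^2-\lambda ag-v(r-1)-\tfrac12\lambda\beta^3\\
&\ge\beta^2-\beta^4-\lambda\bigl(\beta^5+\beta^6+\tfrac12\beta^3\bigr)
=\beta^3-\lambda\beta^3\bigl(\beta+\tfrac12\bigr)=0 .
\end{align*}
Thus $Z(\sigma)\ge\gamma(Z(\pi)-2\eps)$. Since $Z(\pi)\ge u$, this contradicts $\rho'<\gamma$ when $\eps$ is small.
\end{proof}

The theorem applies, for example, to the weights $1,\theta,\dots,\theta^{k-1}$ with $\theta\ge\varphi^2$ and any $k$. Its constant $\varphi$ cannot be increased: for two agents and $1\le\theta<\varphi$, the value $\gamma=1+1/\theta$ ranges over $(\varphi,2]$, whereas the optimal ratio is below $\varphi$.

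\section{Conclusions}

We have determined the optimal deterministic competitive ratio for minimizing $C_{\max}^A+\theta C_{\max}^B$ on one machine, for every $\theta\ge1$ and every number of restarts per job. The ratio attained in \cite{LZL} cannot be improved by restarts anywhere in the range $1\le\theta\le\varphi$ treated there. For every larger weight, a finite number of restarts per job already improves on $1+\frac{\theta}{1+\theta}$.

Three questions remain. For three or more agents, we do not know the optimal ratio when $\gamma>\varphi$, or when the number of restarts is limited. For interruptions that preserve progress, Theorem~\ref{th:resume} gives only the asymptotic behavior. Finally, our adversaries observe when a run starts, so the bounds do not apply to randomized algorithms with restarts.

\end{document}
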